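# Local gains switched along anti-diagonals make generic multi-input 2D Roesser systems deadbeat

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks what can be achieved in a 2D Roesser system by the local state feedback $u(i,j)=K_{i+j}x(i,j)$, which uses one gain on each anti-diagonal. Suppose that the input matrix has rank at least two and acts directly on both the horizontal and the vertical state. We prove that a periodic sequence of real gains makes the system deadbeat if and only if the 2D PBH rank condition holds on $\mathbb C^2$. Hence two inputs suffice for a generic plant of any order. For a generic single-input plant, such gains come arbitrarily close to the best decay rate attainable by unrestricted inputs. Under the same actuation assumption, we obtain an exact criterion for reliable deadbeat control of slowly switched plants with constant delays and finitely many fault patterns, using feedback of the stored local state. Examples show that constant gains can fail, and that direct actuation in both directions cannot be omitted.

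**Keywords:** 2D discrete systems; switched gains; deadbeat control; reliable control; dwell time

## 1. Introduction

The Roesser model [1] is a standard description of signals that propagate in two directions. Its stabilization by dynamic controllers is well understood. Stabilizing and deadbeat compensators exist exactly when a rank condition of Popov–Belevitch–Hautus (PBH) type holds on the closed unit bidisc and on $\mathbb C^2$, respectively [2, 3]. Behavioral extensions are given in [4], and exact LMI conditions for frequency-dependent gains in [5]. These controllers combine data from several sites. The static local feedback $u(i,j)=Kx(i,j)$ is simpler, but it can fail for plants that satisfy the rank condition.

Huang and Xiang [6] studied switched Roesser systems whose active mode is a function of $m=i+j$. They gave sufficient LMI conditions for reliable stabilization under average dwell time by the feedback $u(i,j)=K^{\sigma(i+j)}x(i,j)$. There the gain changes only because the plant does, and each mode must be stabilized by one constant gain. The form of this controller suggests a different question. If the designer switches the gain along $i+j$ on purpose, how much of the power of dynamic feedback is recovered?

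For 1D systems, periodic memoryless output feedback is known to be stronger than constant feedback. It has been used for deadbeat control [7, 8] and pole assignment [9], and it is the subject of Brockett's problem [10]. However, these results do not answer the 2D question. A Fourier transform along the anti-diagonals gives a continuum of 1D plants, and one finite sequence of real gains must control them all. To our knowledge, no exact criterion has been published for this class of controllers.

In this paper, we show that for generic plants nothing is lost in deadbeat control or in the infimum of the decay rates. Under an explicit actuation assumption, the PBH condition is necessary and sufficient for deadbeat control (Theorem 1). Under further generic assumptions on the uncontrollable points, the infimum of the decay rates is the same as for arbitrary inputs (Theorem 2). Theorem 3 treats switched plants with constant delays and finitely many actuator faults. The proofs annihilate one vector at a time, as in the 1D theory [8], and they use a cancellation of extreme coefficients modelled on Schur's algorithm [11]. The main new step shows that the resulting degree reduction can be obstructed only by an uncontrollable point.

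Section 2 states the problem. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

**Notations:** For $z=(z_1,z_2)\in\mathbb C^2$, put $|z|=\max(|z_1|,|z_2|)$ and $Z=Z(z)=\mathrm{diag}\{z_1I_{n_1},z_2I_{n_2}\}$. Let $e_1=(1,0)$ and $e_2=(0,1)$. A *line* is a complex line through the origin of $\mathbb C^2$. A *form* is a real homogeneous polynomial in $z_1,z_2$. For a vector $y$ of forms and $\zeta\neq0$, $\nu_\zeta(y)$ is the multiplicity with which the linear factor vanishing at $\zeta$ divides $y$, and $\nu_\zeta(0)=\infty$. The norm $\|\cdot\|$ of a polynomial matrix is the sum of the absolute values of all its coefficients; it is submultiplicative. A row vector $a=[a^h\ a^v]$ is *horizontal* if $a^v=0$ and *vertical* if $a^h=0$. *Generic* means outside a proper algebraic subset.

## 2. Problem formulation and preliminaries

Consider the Roesser system

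$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=Ax(i,j)+Bu(i,j),\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\tag{1}$$

for $i,j\ge0$. Here $x^h\in\mathbb R^{n_1}$, $x^v\in\mathbb R^{n_2}$, $u\in\mathbb R^r$, $n_1,n_2\ge1$ and $n=n_1+n_2$. The boundary data $x^h(0,l)$ and $x^v(l,0)$ vanish for $l>m_0$, for some $m_0$. The controller is

$$u(i,j)=K_{i+j}\,x(i,j),\qquad K_m\in\mathbb R^{r\times n},\quad K_{m+N}=K_m,\tag{2}$$

where the gains and the period $N$ are to be designed.

Put $X_m(z)=\sum_{i+j=m}x(i,j)z_1^iz_2^j$, and define $U_m$ in the same way. Then

$$X_{m+1}=Z(AX_m+BU_m),\qquad m\ge m_0.\tag{3}$$

**Definition 1** The closed loop has *decay rate* $\rho>0$ if $\|X_m\|\le C\rho^{m-m_0}\|X_{m_0}\|$ for $m\ge m_0$. It is *exponentially stable* if it has a decay rate $\rho<1$. It is *deadbeat* if $X_m=0$ for $m\ge m_0+L$. The constants $C$ and $L$ must not depend on the boundary data or on $m_0$.

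**Definition 2** A point $\zeta\in\mathbb C^2$ is *uncontrollable* if $\operatorname{rank}[\,I-AZ(\zeta)\ \ B\,]<n$. Let $\rho_*$ be the supremum of $1/|\zeta|$ over these points, with $\rho_*=0$ if there are none. For $\zeta\ne0$, put

$$\mathcal N(\zeta)=\{\xi\in\mathbb C^{1\times n}:\ \xi(AZ(\zeta))^tB=0\ \text{ for all }t\ge0\}.$$

This space depends only on the line through $\zeta$, and it suffices to check $t<n$.

**Assumption 1** $B_1\ne0$, $B_2\neq0$, and one of the following holds.

**(a)** $\operatorname{rank}B\ge2$.

**(b)** $\operatorname{rank}B=1$, and neither $\operatorname{im}(A_{11}B_1)$ nor $\operatorname{im}(A_{12}B_2)$ is contained in $\operatorname{im}B_1$.

**(c)** Condition (b) holds with the indices 1 and 2 interchanged.

**Assumption 2** There are finitely many uncontrollable points, possibly none, and none lies on a coordinate axis.

The following two facts are standard.

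**Lemma 1** If $\zeta$ is uncontrollable, there are boundary data supported at the origin and a constant $C>0$ such that $\|X_m\|\ge C|\zeta|^{-m}$ for every $m$ and every input.

**Proof** Take $\xi\ne0$ with $\xi AZ(\zeta)=\xi$ and $\xi B=0$. By (3), $\xi AX_m(\zeta)$ is independent of $m$. Since $\xi A\ne0$, we can choose $x(0,0)$ so that this constant is nonzero. Finally, every entry of $X_m(\zeta)$ has modulus at most $|\zeta|^m\|X_m\|$. ∎

**Lemma 2** The space $\mathcal N(\zeta)$ is invariant under right multiplication by $AZ(\zeta)$. If $\lambda\neq0$ is an eigenvalue of the restriction, then $\zeta/\lambda$ is uncontrollable. In particular, if the line through $\zeta$ has no uncontrollable point, then $\xi(AZ(\zeta))^n=0$ for all $\xi\in\mathcal N(\zeta)$.

**Proof** Invariance is immediate. An eigenvector $\xi$ satisfies $\xi AZ(\zeta/\lambda)=\xi$ and $\xi B=0$. If there is no nonzero eigenvalue, the restriction is nilpotent. ∎

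A *word* of length $N\ge0$ is a product

$$\Psi=(A+BK^{(1)})Z\,(A+BK^{(2)})Z\cdots(A+BK^{(N)})Z$$

with real gains.

**Remark 1** If these gains are applied periodically in the order $K^{(N)},\dots,K^{(1)}$, the transition matrix of (3) over one period is $Z\Psi Z^{-1}$. It has the same norm as $\Psi$. Thus a zero word gives a deadbeat controller, and a nonempty word with $\|\Psi\|\le\rho^N$ gives decay rate $\rho$. By Young's inequality, the same rate then holds in the Euclidean norm on anti-diagonals used in [6].

## 3. Main results

### 3.1 Reduction of polynomial rows

A *row of degree $d$* is a $1\times n$ vector $p$ of forms of degree $d$. Its *output* is $y=pB$. A *step* with gain $K$ replaces $p$ by

$$(pA+yK)Z.\tag{4}$$

Write $p\rightsquigarrow p'$ if $p\Psi=fp'$ for some word $\Psi$ and some nonzero form $f$. This relation is transitive. Call $p$ *removable* if $p\rightsquigarrow0$.

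Let $E$ be a finite set consisting of $e_1$, $e_2$ and possibly some points off the coordinate axes. Call a row *regular* if its output vanishes at no point of $E$.

**Lemma 3** Let Assumptions 1 and 2 hold. Suppose that $p$ is not removable and that $p(\zeta)\notin\mathcal N(\zeta)$ for all $\zeta\in E\setminus\{e_1,e_2\}$. Then $p\rightsquigarrow p'$ for some regular row $p'$.

**Proof** The output after a step is $y'=pAZB+yKZB$. Since $B_1,B_2\ne0$, we have $Z(\zeta)B\neq0$ for every $\zeta\ne0$. Hence, if $y\neq0$, the gains with $\nu_\zeta(y')>\nu_\zeta(y)$ lie in a proper affine subspace. We can therefore use only steps that do not increase any $\nu_\zeta(y)$, $\zeta\in E$.

While $y(\zeta)=0$, a step multiplies $p(\zeta)$ by $AZ(\zeta)$. After $n$ steps, each $\zeta\in E$ thus satisfies one of two alternatives:

- the output is nonzero at $\zeta$;
- the initial value $p(\zeta)$ lies in $\mathcal N(\zeta)$, and the new value is $p(\zeta)(AZ(\zeta))^n$.

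By hypothesis, the first alternative holds at the points of $E$ off the axes.

The output after these steps is not identically zero. Otherwise it was zero throughout, so the new row is $p(AZ)^n$ and $p(z)\in\mathcal N(z)$ for all $z\neq0$. By Lemma 2, that row vanishes on all but finitely many lines. It is then zero, and $p$ is removable.

Suppose now that $0<\nu_{e_1}(y)<\infty$. By the two alternatives and Lemma 2, another $n$ steps either make the output nonzero at $e_1$ or make the whole row vanish there. In the second case, divide the row by $z_2$. This lowers $\nu_{e_1}(y)$ and leaves the other multiplicities unchanged. Finitely many repetitions give $\nu_{e_1}(y)=0$. The point $e_2$ is treated in the same way. ∎

Call a regular row $p$ *terminal* if $pB=Yc$ for a form $Y$ and a constant row vector $c$, and

$$Y\ \text{ divides }\ p(AZ)^tB\quad\text{for all }t\ge0.\tag{5}$$

**Lemma 4** Under Assumption 1, every regular row leads under $\rightsquigarrow$ to a terminal row with the following property: each line on which $Y$ vanishes contains an uncontrollable point.

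**Proof** Among the regular rows to which the given row leads, let $\mathcal P$ be the set of those of least degree $d$. If $d=0$, take $Y=1$. Assume $d\ge1$.

*Step 1. Every $p\in\mathcal P$ has an output of the form $y=Yc$.*

Suppose not. Then, for each $\zeta\in E$, the relation $y(z)\in\mathbb Cy(\zeta)$ holds on only finitely many lines. Choose a real point $\eta$ outside all these lines, and a nonzero linear form $l$ vanishing at $\eta$. Note that $l$ has no zero in $E$. Since $y(\eta)$ and $y(e_2)$ are independent, there is a real $K^0$ with

$$(pA+yK^0)(\eta)=0,\qquad (pA+yK^0)^v(e_2)=0.$$

Choose $\phi\in\mathbb R^r$ with $y(\eta)\phi=0$ and $y(\zeta)\phi\neq0$ for all $\zeta\in E$. Choose a constant horizontal $a$ with $aB\ne0$. The step with gain $K^0+t\phi a$ gives

$$(pA+yK^0)Z+t\,z_1(y\phi)\,a.$$

Both terms are divisible by $z_1l$, and the quotient has degree $d-1$. Its output at $\zeta\in E$ is affine in $t$, with nonzero slope $(y(\zeta)\phi/l(\zeta))\,aB$. The quotient is therefore regular for all but finitely many $t$. This contradicts the choice of $d$.

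*Step 2. Cancelling the extreme coefficients leaves a zero output.*

Let $p\in\mathcal P$. The term $yK$ in (4) ranges over all $Yk$ with $k\in\mathbb R^{1\times n}$. There is a unique $k$ such that $(pA+Yk)^h(e_1)=0$ and $(pA+Yk)^v(e_2)=0$. It defines a row $q$ of degree $d-1$ and its output $w$ by

$$(pA+Yk)Z=z_1z_2\,q,\qquad w=qB.\tag{6}$$

Adding to $k$ a constant horizontal $a$, or a constant vertical $b$, gives

$$p\rightsquigarrow z_2q+Ya,\qquad p\rightsquigarrow z_1q+Yb.\tag{7}$$

If $aB\ne0$, then $z_2q+tYa\in\mathcal P$ for all but finitely many $t$. The same holds for $z_1q+tYb$ if $bB\ne0$. We claim that $w=0$ for every $p\in\mathcal P$.

In case (a) of Assumption 1, choose $a$ and $b$ so that $aB$ and $bB$ are independent. By Step 1, the output $z_2w+tY\,aB$ has a constant direction for almost all $t$. Evaluation at $e_1$ shows that this direction is $aB$. Hence $w$ is a form times $aB$. Using the second row in (7) and the point $e_2$, we find that $w$ is also a form times $bB$. Thus $w=0$.

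In case (b), we may take $r=1$ and $c=1$, since the set of words depends on $B$ only through its image. By assumption, there are constant horizontal $a,\hat a$ with

$$aB=1,\qquad\hat aB=0,\qquad\hat aAZB=\gamma z_1+z_2,\quad\gamma\ne0.$$

For all sufficiently small $t\neq0$ and all $s$, the row $p_s=z_2q+Y(ta+s\hat a)$ belongs to $\mathcal P$. Its output $Y'=z_2w+tY$ is independent of $s$. Let $q_s,w_s$ be associated with $p_s$ by (6). Since $p_s-p_0=(s/t)(Y'-z_2w)\hat a$, there is a constant row vector $k'$ such that

$$z_1z_2(q_s-q_0)=-\frac st\,z_2w\,\hat aAZ+Y'k'Z.$$

Evaluation at $e_1$ shows that $k'$ is vertical. Dividing by $z_2$ and multiplying by $B$, we obtain

$$z_1(w_s-w_0)=-\frac st(\gamma z_1+z_2)w+(k'B)Y'.$$

Evaluation at $e_2$ gives $k'B=(s/t)\,w(e_2)/Y'(e_2)$. Therefore

$$w_s=w_0-\frac st D,\qquad D=\gamma w+\frac{t}{w(e_2)+tY(e_2)}\cdot\frac{Y(e_2)z_2w-w(e_2)Y}{z_1},\tag{8}$$

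where the last fraction is a form.

Suppose that the claim fails. Choose $p\in\mathcal P$ with $w\ne0$ and $\nu_{e_2}(w)$ least. If $w(e_2)=0$, then $D=(\gamma z_1+z_2)w/z_1$. For suitable $s$ this gives $\nu_{e_2}(w_s)<\nu_{e_2}(w)$, which is impossible. So $w(e_2)\ne0$.

Let $\zeta\in E$. If $w(\zeta)\neq0$, then $D(\zeta)\to\gamma w(\zeta)\ne0$ as $t\to0$. If $w(\zeta)=0$, then $\zeta_1\ne0$, and (8) shows that $D(\zeta)$ is a nonzero multiple of $Y(\zeta)$. Thus $D$ has no zero in $E$ for small $t\ne0$. For almost all $s$, neither has $w_s$. Then $q_s$ is regular of degree $d-1$, a contradiction.

Case (c) is symmetric to case (b). This proves the claim.

*Step 3. Every $p\in\mathcal P$ has the required properties.*

Fix a horizontal $a$ with $aB\neq0$. Since $w=0$, the row $p^{(1)}=z_2q+Ya$ has output $Y\,aB$ and lies in $\mathcal P$. By (6), $z_1p^{(1)}\equiv pAZ\pmod Y$. Iteration gives rows $p^{(t)}\in\mathcal P$ with the same output and

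$$z_1^t\,p^{(t)}\equiv p(AZ)^t\pmod Y.$$

Multiplying by $B$ proves (5).

Let $Y(\zeta)=0$ with $\zeta\ne0$. Then $\zeta_1\ne0$, and $p(\zeta)\in\mathcal N(\zeta)$ by (5). If the line through $\zeta$ had no uncontrollable point, Lemma 2 would give $p^{(n)}(\zeta)=0$. Then $p^{(n)}$ would be divisible by a real form of degree one or two. The quotient would be regular of degree less than $d$, which is impossible. ∎

**Lemma 5** Let Assumptions 1 and 2 hold. If $p(\zeta)\notin\mathcal N(\zeta)$ at every uncontrollable point $\zeta$, then $p$ is removable.

**Proof** Suppose not. Let $E$ consist of $e_1$, $e_2$ and the uncontrollable points. By Lemmas 3 and 4, $p$ leads to a terminal row $p'$ whose form $Y$ can vanish only on lines that meet $E$. Since $p'$ is regular, $Y$ is a nonzero constant. So $p'$ is constant with $p'B\ne0$, and a gain with $p'BK=-p'A$ removes it. This is a contradiction. ∎

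Rows that cannot be removed will be handled by the next lemma.

**Lemma 6** Suppose that $A$ is invertible, that $B_1,B_2\ne0$, and that every uncontrollable point satisfies $|\zeta|>1$. If $p$ is terminal, then $\inf_\Psi\|p\Psi\|=0$, where $\Psi$ ranges over all words.

**Proof** Write $pB=Yc$ and $d=\deg Y$. If $d=0$, then $p$ is removable, so assume $d\ge1$. Let $\mathcal A_t$ be the real affine space of rows $\mu$ of degree $d+t$ such that

$$\mu\equiv p(AZ)^tA\pmod Y.$$

Let $\mathcal R_t$ consist of those $\mu\in\mathcal A_t$ for which $\mu Z=p\Psi$ for some word $\Psi$. Since $\|\mu Z\|=\|\mu\|$, the following two steps suffice.

*Step 1. $\mathcal R_t$ contains a nonempty Zariski open subset of $\mathcal A_t$, and hence is dense in it.*

For $t=0$, both sets consist of the rows $pA+Yk$ with $k$ constant. Assume the statement for $t$. Choose $\phi\in\mathbb R^r$ with $B_1\phi\neq0$ and $B_2\phi\ne0$, and put $G=B\phi$.

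For $\mu\in\mathcal A_{t+1}$, put $\chi=\mu A^{-1}$ and $g=\chi G$. By (5), $Y$ divides $g$. If $g(e_1)g(e_2)\neq0$, define a constant row vector $k$ by

$$k^h=\chi^h(e_2)/g(e_2),\qquad k^v=\chi^v(e_1)/g(e_1).$$

Then $\chi(I-Gk)=\chi-gk=\pi(\mu)Z$ for a row $\pi(\mu)$ of degree $d+t$. Since $Y$ is coprime to $z_1z_2$, we have $\pi(\mu)\in\mathcal A_t$. If also $kG\ne1$, then

$$\mu=\pi(\mu)Z\Big(A+B\,\frac{\phi kA}{1-kG}\Big).$$

So $\pi$ is a rational map, defined on the Zariski open set $\mathcal U$ where $g(e_1)g(e_2)\ne0$ and $kG\neq1$. On this set, $\pi(\mu)\in\mathcal R_t$ implies $\mu\in\mathcal R_{t+1}$.

It remains to show that the preimage of the open set given by induction is nonempty. For $\mu'\in\mathcal A_t$, the values of $\mu'ZG$ at $e_1$ and $e_2$ are nonconstant affine functions of $\mu'$. To see this, add $Yz_1^t$ or $Yz_2^t$ times a constant row vector. Choose $\mu'$ in the given open set so that both values are nonzero. For $\mu=\mu'ZA$ we get $k=0$. Hence $\mu\in\mathcal U$ and $\pi(\mu)=\mu'$, as required.

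*Step 2. The distance from $0$ to $\mathcal A_t$ tends to zero.*

Set $z_2=1$. Then $Y$ has degree $d$ in $z_1$ and a nonzero constant term. Let $\mathcal W$ be the finite-dimensional space of row vectors over $\mathbb R[z_1]/(Y)$ that annihilate all $(AZ)^tB$. It contains $p$.

Let $S$ be multiplication by $z_1$ on $\mathcal W$, and let $T$ be right multiplication by $AZ$. These maps commute, and $S$ is invertible. Split $\mathcal W=\mathcal W_1\oplus\mathcal W_2$ according to the eigenvalues of $S$ of modulus at least one and less than one, respectively.

A common complex eigenvector of $S$ and $T$, with eigenvalues $z_0$ and $\lambda$, has the form $\xi\,Y/(z_1-z_0)$. Here $\xi\in\mathcal N(z_0,1)$ and $\xi AZ(z_0,1)=\lambda\xi$. Lemma 2 and the hypothesis give $|\lambda|<\max(|z_0|,1)$. Hence $S^{-1}T$ on $\mathcal W_1$ and $T$ on $\mathcal W_2$ have spectral radius less than one. It follows that

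$$p(AZ)^t\equiv z_1^t\,\xi_t+\xi'_t\pmod Y,$$

where $\xi_t$ and $\xi_t'$ have degree less than $d$ and tend to zero. Multiplying by $A$ and homogenizing to degree $d+t$ gives elements of $\mathcal A_t$ whose norms tend to zero. ∎

### 3.2 Deadbeat and stabilizing controller design

**Theorem 1** Under Assumption 1, the following statements are equivalent for system (1).

**(i)** $\operatorname{rank}[\,I-AZ(z)\ \ B\,]=n$ for all $z\in\mathbb C^2$.

**(ii)** For all finitely supported boundary data, some input gives $X_m=0$ for all large $m$.

**(iii)** Some controller (2) makes the closed loop deadbeat.

**Proof** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 1.

Assume (i), and take a word $\Psi$ of least rank over $\mathbb R(z_1,z_2)$. Suppose that it has a nonzero row $p$. There are no uncontrollable points, so Lemma 5 gives a word $\Psi'$ with $p\Psi'=0$. Thus $\Psi'$ is not injective on the row space of $\Psi$, and $\operatorname{rank}\Psi\Psi'<\operatorname{rank}\Psi$. This contradiction shows that $\Psi=0$, and Remark 1 gives (iii). ∎

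**Theorem 2** Let Assumptions 1 and 2 hold. Suppose that $\operatorname{rank}[A\ \ B]=n$ and that $\dim\mathcal N(\zeta)=1$ at every uncontrollable point. Then every decay rate $\rho>\rho_*$ is attained by a controller (2), while no control law attains a rate $\rho<\rho_*$. In particular, an exponentially stabilizing controller (2) exists if and only if

$$\operatorname{rank}[\,I-AZ(z)\ \ B\,]=n\quad\text{for all }|z|\le1.$$

**Proof** The lower bound is Lemma 1. Fix $\rho>\rho_*$. Since $\operatorname{rank}[A\ \ B]=n$, some $A+BK$ is invertible. Replacing $A$ by this matrix changes neither the set of words, nor the uncontrollable points, nor the hypotheses. Next replace $A$ by $A/\rho$, which multiplies the uncontrollable points by $\rho$. We may therefore assume the hypotheses of Lemma 6, and by Remark 1 it suffices to find a word of norm less than one.

Take a word $\Psi$ of least rank, and suppose that this rank is at least two. The polynomial vectors in the rational row space of $\Psi(z_1,1)$ form a direct summand of $\mathbb R[z_1]^{1\times n}$. Take two members of a basis of this summand and homogenize them to a common degree. This gives rows $p_1,p_2$ in the row space of $\Psi$ that are independent at every point with $z_2\ne0$.

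At an uncontrollable point $\zeta$, the one-dimensional space $\mathcal N(\zeta)$ contains $(p_1+sp_2)(\zeta)$ for at most one $s$. By Lemma 5, some $p_1+sp_2$ with real $s$ is removable. As in Theorem 1, this lowers the rank, which is impossible.

Hence $\operatorname{rank}\Psi\le1$. If $\Psi=0$, we are done. Otherwise $\Psi=vp$ with a polynomial column $v$ and a row $p$, and $p$ is not removable by minimality. Lemmas 3 and 4 with $E=\{e_1,e_2\}$ give $p\Psi_1=fp'$ with $p'$ terminal. By Lemma 6, there is a word $\Psi_2$ such that

$$\|\Psi\Psi_1\Psi_2\|\le\|v\|\,\|f\|\,\|p'\Psi_2\|<1.$$

The last assertion follows because there are only finitely many uncontrollable points. ∎

**Corollary 1** Fix $n_1,n_2\ge1$. If $r\ge2$, a generic plant (1) is made deadbeat by a controller (2). If $r=1$, then for a generic plant every decay rate $\rho>\rho_*$ is attained by a controller (2).

**Proof** Consider the complex pairs $(F,B)$ whose controllability matrix has a left kernel of dimension $k$. They form a set of codimension at least $kr$. Indeed, the kernel depends on $k(n-k)$ parameters, and it imposes $k(n-k)$ linear conditions on $F$ and $kr$ on $B$.

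For $\zeta$ off the axes, $A\mapsto AZ(\zeta)$ is a linear isomorphism, and the lines form a one-parameter family. So the plants with $\dim\mathcal N(\zeta)\ge k$ for some such $\zeta$ lie in an algebraic set of codimension at least $kr-1$. An uncontrollable point on an axis forces $(A_{11},B_1)$ or $(A_{22},B_2)$ to be an uncontrollable pair, which is not generic.

For $r\geq2$, take $k=1$. A generic plant has no uncontrollable point and satisfies Assumption 1(a), so Theorem 1 applies.

For $r=1$, take $k=2$. Generically $\dim\mathcal N(\zeta)\le1$ off the axes. The form $\det[B,AZB,\dots,(AZ)^{n-1}B]$ is generically nonzero. The uncontrollable points then lie on finitely many lines, with at most $n$ on each. If $n\ge3$, Assumption 1(b) or 1(c) is generic, as is $\det A\ne0$, so Theorem 2 applies.

Finally, let $r=1$ and $n=2$. Take $\ell\neq0$ with $\ell B=0$, and put $g=\ell A$. Generically all entries of $\ell$ and $g$ are nonzero, and $\rho_*=\min_k|g_k/\ell_k|$. Let $M$ have $k$th row $g/\ell_k$ and other row zero. Since $\ell M=\ell A$, we have $M=A+BK$ for some $K$. Moreover $(MZ)^2=(g_k/\ell_k)z_k\,MZ$, so a constant gain attains $\rho_*$. ∎

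### 3.3 Reliable controller design

Consider the nominal constant-delay version of the switched plant of [6]:

$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=A^{\sigma(m)}x(i,j)+A_d^{\sigma(m)}\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix}+B^{\sigma(m)}\Omega^{\sigma(m)}u(i,j).\tag{9}$$

Here $m=i+j$, $d_h,d_v\ge1$, and $\sigma$ takes finitely many values. The $\Omega^k$ are constant diagonal fault matrices, whose zero entries represent outages. Different fault patterns of one subsystem count as different modes. The signal $\sigma$ has *average dwell time* $\tau_a$ and chatter bound $N_0$ if every interval of length $L$ contains at most $N_0+L/\tau_a$ switches [6, 12].

Let $\bar x(i,j)$ collect $x^h(i-l,j)$ for $0\le l\le d_h$ and $x^v(i,j-l)$ for $0\le l\le d_v$. Put $Z_d=\mathrm{diag}\{z_1^{d_h}I_{n_1},z_2^{d_v}I_{n_2}\}$.

**Theorem 3** Suppose that every pair $(A^k,B^k\Omega^k)$ satisfies Assumption 1. Then the following statements are equivalent.

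**(i)** $\operatorname{rank}[\,I-(A^k+A_d^kZ_d)Z\ \ \ B^k\Omega^k\,]=n$ for every mode $k$ and all $z\in\mathbb C^2$.

**(ii)** There are a periodic controller $u(i,j)=K_{i+j}\bar x(i,j)$, independent of $\sigma$, and a number $\tau_a^*$ such that (9) is deadbeat for every $\sigma$ with average dwell time $\tau_a>\tau_a^*$.

In (ii), the deadbeat time can be bounded uniformly over all signals with given $\tau_a$ and $N_0$.

**Proof** In the state $\bar x$, each mode is a delay-free Roesser system $(\bar A^k,\bar B^k)$, and it inherits Assumption 1. Let $\bar Z$ be the matrix $Z$ of the enlarged dimensions, and let $\xi_0$ be the block of a row vector $\xi$ that corresponds to $x(i,j)$. The equations $\xi=\xi\bar A^k\bar Z$ and $\xi\bar B^k=0$ determine the other blocks linearly from $\xi_0$, and reduce to

$$\xi_0=\xi_0(A^k+A_d^kZ_d)Z,\qquad\xi_0B^k\Omega^k=0.$$

So (i) says that no enlarged mode has an uncontrollable point. Since constant signals are admissible, Lemma 1 shows that (ii) implies (i).

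Conversely, Theorem 1 gives for each mode a finite gain sequence with zero transition matrix. Concatenate these sequences, and repeat the result with period $N$. If $\sigma$ is constant on $2N$ consecutive indices $m\ge m_0$, those indices contain the whole sequence of the active mode. The state then vanishes and remains zero.

Let $\tau_a>2N$, and choose an integer $J>N_0/(1-2N/\tau_a)$. The interval $[m_0,m_0+2NJ)$ contains fewer than $J$ switches. One of its $J$ consecutive blocks of length $2N$ therefore has none. So (ii) holds with $\tau_a^*=2N$ and $L=2NJ$. ∎

**Remark 2** Concatenation is the classical device for simultaneous stabilization by periodic controllers [13]. The controller in Theorem 3 needs neither the mode nor any fault detection.

**Remark 3** For fixed $\tau_a>\tau_a^*$ and $N_0$, exponential stability persists under sufficiently small site-dependent perturbations of the matrices in (9). A perturbation of size $\varepsilon$ changes each one-step operator between anti-diagonals by $O(\varepsilon)$. The operator over $2NJ$ steps, which is nominally zero, then has norm $O(\varepsilon)$.

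**Remark 4** The stored states cannot in general be omitted. If $u(i,j)$ depends only on $x(i,j)$, the enlarged closed-loop matrix has determinant $\pm\det A_d^k$ for every gain. Deadbeat control is then impossible when $A_d^k$ is invertible.

## 4. Numerical examples

Take $n_1=2$, $n_2=1$, $r=1$ and

$$A=\begin{bmatrix}0&0&0\\1&0&2\\-\theta&1&-2\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\-\theta\\\theta^2\end{bmatrix}.$$

With $s=x_1+2x_3-\theta u$, the updated state components are $u$, $s$ and $x_2-\theta s$.

This plant has no uncontrollable point for any $\theta$. Indeed, let $\xi=\xi AZ$ and $\xi B=0$, and put $\delta=\xi_2-\theta\xi_3$. Then $\xi=(z_1\delta,\ z_1\xi_3,\ 2z_2\delta)$ and $(z_1-\theta)\delta=0$. Hence $\delta=2z_2(z_1-\theta)\delta=0$, and $\xi=0$.

**Example 1** Let $\theta=1/2$, so that Assumption 1(b) holds. For a constant gain $K=[k_1\ k_2\ k_3]$,

$$\det(I-(A+BK)Z)=c_0(z_1)-z_2(z_1-\theta)c_1(z_1),$$

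where

$$c_0=1-k_1z_1-k_2z_1(z_1-\theta),\qquad c_1=2(1-k_1z_1)+k_3(z_1-\theta).$$

By Lemma 1, applied to the closed loop with zero input matrix, exponential stability requires this determinant to have no zero with $|z|\le1$. Then $\varphi=(z_1-\theta)c_1/c_0$ maps the unit disc holomorphically into itself, with $\varphi(\theta)=0$ and $\varphi'(\theta)=2$. This contradicts the Schwarz–Pick bound $|\varphi'(\theta)|\le1/(1-\theta^2)=4/3$. So no constant gain makes the plant exponentially stable.

Now use period three, with

$$K_0=K_2=[\,2\ \ 0\ \ 4\,],\qquad K_1=0.$$

The nonzero gain makes $s=0$. For $m\ge m_0$ divisible by three, the second component of $X_{m+1}$ is therefore zero. For some form $f$, we then get

$$X_{m+2}=f\begin{bmatrix}0\\z_1\\-z_2/2\end{bmatrix},\qquad X_{m+3}=z_1z_2f\begin{bmatrix}-2\\0\\1\end{bmatrix},\qquad X_{m+4}=0.$$

Turning the feedback off on every third anti-diagonal makes the system deadbeat.

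**Example 2** Let $\theta=0$, so that $B_2=0$. Apply any local feedback $u(i,j)=K(i,j)x(i,j)$, with $x_3(0,0)=1$ and all other boundary data zero.

For $i,j\ge1$, the vector $x^h(i,j)$ is a linear function of $x(i-1,j)$, and $x_3(i,j)=x_1(i-1,j-1)+2x_3(i-1,j-1)$. Induction on $i$ gives $x(i,j)=0$ for $j>i$. Hence $x_1(i,i)=0$ and $x_3(i,i)=2^i$.

Thus the PBH condition holds everywhere, but no local gains stabilize the plant. The same is true after adding a decoupled horizontal state $x_0(i+1,j)=u_0(i,j)$ with its own input, which makes $\operatorname{rank}B=2$. So the requirement $B_1,B_2\neq0$ cannot be removed from Theorem 1.

## 5. Conclusions

Under Assumption 1, local state feedback with one gain per anti-diagonal achieves deadbeat control exactly when unrestricted inputs do. This covers generic Roesser plants with at least two inputs, and it gives an exact reliable control criterion for constant delays and finitely many faults. For generic single-input plants, the same controllers approach the optimal decay rate. We have not bounded the period or the size of the gains, and both may be large. Plants that violate Assumption 1 have not been classified, and time-varying delays are not treated.

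## References

[1] R. P. Roesser, A discrete state-space model for linear image processing, *IEEE Trans. Automat. Control* 20 (1975), 1–10.

[2] M. Bisiacco, State and output feedback stabilizability of 2-D systems, *IEEE Trans. Circuits Syst.* 32 (1985), 1246–1254.

[3] M. Bisiacco, E. Fornasini, G. Marchesini, Dynamic regulation of 2D systems: a state-space approach, *Linear Algebra Appl.* 122–124 (1989), 195–218.

[4] M. Bisiacco, M. E. Valcher, Zero-time-controllability and dead-beat control of two-dimensional behaviors, *SIAM J. Control Optim.* 51 (2013), 195–220.

[5] O. Bachelier, N. Yeganefar, D. Mehdi, W. Paszke, On stabilization of 2D Roesser models, *IEEE Trans. Automat. Control* 62 (2017), 2505–2511.

[6] S. Huang, Z. Xiang, Robust reliable control of uncertain 2D discrete switched systems with state delays, arXiv:1206.5508 (2012).

[7] A. S. Morse, B. D. O. Anderson, W. A. Wolovich, Deadbeat control using periodic feedback, *Proc. IEEE Conf. Decision and Control* (1984), 1726.

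[8] Z. Artstein, G. Weiss, State nullification by memoryless output feedback, *Math. Control Signals Systems* 17 (2005), 38–56.

[9] D. Aeyels, J. L. Willems, Pole assignment for linear time-invariant systems by periodic memoryless output feedback, *Automatica* 28 (1992), 1159–1168.

[10] R. W. Brockett, A stabilization problem, in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999, 75–78.

[11] A. M. Bruckstein, T. Kailath, Inverse scattering for discrete transmission-line models, *SIAM Rev.* 29 (1987), 359–389.

[12] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *Proc. IEEE Conf. Decision and Control* (1999), 2655–2660.

[13] P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985), 1088–1096.
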